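# How much can be recycled from a Markov chain? Sharp limits for MCMC estimators in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Metropolis–Hastings run produces more information than its ergodic average uses. Many estimators recycle this information through rejected proposals, importance weights or control variates. We determine how much any such estimator can gain in high dimension, in the worst case over square integrable test functions.

For random walk Metropolis on a well-conditioned log-concave target in dimension $d$, the gain from $d\le K\le e^{\sqrt d}$ steps is at most of order $\log K/\log d$, even if the estimator knows the target. This follows from a non-asymptotic bound for all reversible samplers.

For a run of $T=d^a$ relaxation times, $a\notin\mathbb N$, the best effective sample size is asymptotically $\lceil a\rceil T/2$, compared with the classical value $T/2$. We prove this for random walk Metropolis on the standard Gaussian, where the acceptance rate $0.234$ remains optimal. We also prove it for the Metropolis adjusted Langevin algorithm with small steps, in the minimax sense over smooth strongly log-concave targets. There the optimum is approached by explicit weights that depend only on the Gaussian random numbers driving the sampler.

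## 1 Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$ with density proportional to $\rho=e^{-V}$. Markov chain Monte Carlo (MCMC) usually estimates $\mu(f)=\int f\,\mathrm d\mu$ by the average of $f$ along a Markov chain, which we call the vanilla estimator. Most samplers have the following form.

**Algorithm 1.1 (acceptance rejection scheme).** Given $X_1$, repeat for $k=1,\dots,K$:

1. Propose $Y_k\sim q(\cdot|X_k)$.
2. With probability $\alpha(X_k,Y_k)$ move to $X_{k+1}=Y_k$. Otherwise stay at $X_{k+1}=X_k$.

The Metropolis–Hastings (MH) choice $\alpha(x,y)=\min\{1,\rho(y)q(x|y)/(\rho(x)q(y|x))\}$ makes the chain $\mu$-reversible. Our main examples are random walk Metropolis (RWM) and the Metropolis adjusted Langevin algorithm (MALA). Their proposals are
$$
Y_k=X_k+\sigma\xi_k\qquad\text{and}\qquad Y_k=X_k-h\nabla V(X_k)+\sigma\xi_k\quad(\sigma^2=2h),
$$
with independent $\xi_k\sim\mathrm N(0,I_d)$. The unadjusted Langevin algorithm (ULA) uses the second proposal and always accepts.

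Schuster and Klebanov (2021) introduced Markov chain importance sampling (MCIS), which leaves the sampler unchanged and reweights all its proposals. They observed large gains in low dimension, and a loss for their practical estimator on a Gaussian in dimension 30. For a simpler variant, Rudolf and Sprungk (2020) proved that the asymptotic variance contains no autocorrelation terms. Schuster and Klebanov left open the error at finite run lengths and the tuning of a sampler whose output will be recycled.

Behind these questions lies one that concerns all estimators at once: how much of the autocorrelation of a chain can be undone after the chain has been run? We give three results.

- For every reversible sampler, the total squared length of the proposed moves limits the accuracy of every estimator (Theorem 3.1).
- For MALA, a single set of weights improves the worst-case variance bound by a factor $p$, for all targets in a log-concave class and all test functions. It needs a run of more than $d^{p-1}$ relaxation times (Theorem 3.4).
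- Both this factor and the exponent $p-1$ are optimal, and the same law governs RWM on a Gaussian target (Theorem 3.5).

Section 2 defines the class of estimators and the new weights. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Recycling estimators and the noise-weighted estimator

Throughout, the chain starts in its stationary distribution. We write $\|\cdot\|$ for the $L^2$ norm of a function under $\mu$, or of a random variable, and
$$A_K=\{X_1,Y_1,\dots,Y_K\}$$
for the set of all points produced by the run.

**Definition 2.1.** A *recycling estimator* $S(f)$ is a measurable function of the run, of the values of $f$ on $A_K$, and possibly of further random numbers. It may depend on $\mu$, $q$ and $\alpha$ in any way. Its *effective sample size* $\mathrm{ESS}(S)$ is the supremum of all $n$ such that
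$$
\mathbb E\big[(S(f)-\mu(f))^2\big]\le\|f\|^2/n\qquad\text{for all }f\in L^2(\mu).
$$
We put $\mathrm{ESS}^*=\sup_S\mathrm{ESS}(S)$.

The average of $K$ independent draws has effective sample size $K$. For a reversible chain with spectral gap $g$, the vanilla estimator has effective sample size at least $Kg/2$.

**Remark 2.2.** The class contains all versions of MCIS, including the one with the exact marginal proposal density. It also contains Rao–Blackwellization, waste recycling, fitted control variates, control functionals and Stein importance sampling. Negative weights, nonlinear dependence on $f$ and unlimited computation are allowed. The only restriction is that $f$ is known just at the points of the run.

We now construct an estimator that does not use the target at all. Fix $p,J\in\mathbb N$ and $\tau\in(0,1)$. Let $n$ be an odd integer nearest to $\tau/h$, and cut a MALA run into $N=\lfloor K/n\rfloor$ consecutive blocks of $n$ steps. Let $F_b$ be the average of $f(X_k)$ over block $b$. Let $\zeta_b\in\mathbb R^d$ be the sum of the $\xi_k$ in that block, rescaled to length $\sqrt d$. Finally, let $\Xi_b$ be the vector of all products
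$$
\zeta_{b,i_0}\,\zeta_{b-j_1,i_1}\cdots\zeta_{b-j_r,i_r},\qquad 0\le r\le p-2,\quad 1\le j_1<\dots<j_r\le J,\quad 1\le i_0,\dots,i_r\le d.
$$
For $p=1$ this vector is empty.

**Definition 2.3.** Put $m=\lceil\tau N\rceil$, $B_1=\{J+1,\dots,J+m\}$ and $B_2=\{3J+m+1,\dots,N\}$. The *noise-weighted estimator* is
$$
S^{\rm NW}_K(f)=\frac1{|B_2|}\sum_{b\in B_2}\big(F_b-\langle\hat\beta,\Xi_b\rangle\big),
\qquad
\hat\beta=\frac1m\sum_{b\in B_1}(F_b+\dots+F_{b+J})\,\Xi_b .
$$

**Remark 2.4.** This estimator has the form $\sum_kw_kf(X_k)$, with weights determined by $\xi_1,\dots,\xi_K$. They can be computed before the target is chosen, in $O(Kd+Nd^{p-1})$ operations for fixed $p$ and $J$. The estimator is unbiased, because the $\Xi_b$ with $b\in B_2$ are centred and independent of $\hat\beta$.

## 3 Efficiency of recycling estimators

For $\kappa\ge1$, let $\mathcal M_\kappa$ be the class of targets with $V$ smooth and $I_d\preceq\nabla^2V\preceq\kappa I_d$. No bound on higher derivatives is assumed.

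### 3.1 A bound for every reversible sampler

**Theorem 3.1.** There is a universal constant $C$ with the following property. Let the chain of Algorithm 1.1 be $\mu$-reversible. Let $U$ be a measurable map from $\mathbb R^d$ to the unit sphere of a Euclidean space, and put
$$L=1+K\,\mathbb E|U(Y_1)-U(X_1)|^2 .$$
Let $X,X'\sim\mu$ be independent. If $p\in\mathbb N$ satisfies $CpL\,\mathbb E\langle U(X),U(X')\rangle^{2p}\le1$, then
$$\mathrm{ESS}^*\le CpL .$$

One should think of $U(x)$ as the direction of $x$ seen from the mean of $\mu$. In high dimension, independent directions are nearly orthogonal, so a small $p$ suffices.

**Corollary 3.2.** Let $\mu\in\mathcal M_\kappa$. For any MH algorithm put $L=1+\kappa K\,\mathbb E|Y_1-X_1|^2/d$. For ULA with $h\le1/\kappa$ put $L=1+\kappa Kh$. In both cases, with a universal $C$ and for every $p\in\mathbb N$,
$$
L\le\Big(\frac d{C\kappa p}\Big)^{p}\quad\Longrightarrow\quad \mathrm{ESS}^*\le CpL .
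$$

### 3.2 The exact effective sample size

Let $\Phi$ denote the standard normal distribution function.

**Assumption 3.3.** The dimension tends to infinity, $K$ is at most polynomial in $d$, and one of the following holds.

- **(R)** The sampler is RWM, $\mu=\mathrm N(0,I_d)$, and $\sigma^2=\ell^2/d$ with $\ell>0$ fixed. We put $\gamma=\ell^2\Phi(-\ell/2)/d$.
- **(M)** The sampler is MALA, $\mu\in\mathcal M_\kappa$ with $\kappa$ fixed, and $hd\to0$. We put $\gamma=h$.

Moreover, $T:=K\gamma\to\infty$.

Thus $T$ is the length of the run on the time scale of the Langevin diffusion.

**Theorem 3.4 (universal weights).** Fix $p\in\mathbb N$, $\kappa\ge1$ and $\varepsilon>0$. There are $\tau$ and $J$, depending only on these numbers, such that in case (M) with $T/d^{p-1}\to\infty$,
$$
\mathbb E\big[(S_K^{\rm NW}(f)-\mu(f))^2\big]\le\frac{2+\varepsilon}{p\,T}\,\|f\|^2
$$
for all large $d$, simultaneously for all $\mu\in\mathcal M_\kappa$ and all $f\in L^2(\mu)$.

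**Theorem 3.5 (exact gain).** Let Assumption 3.3 hold with $T=d^{a+o(1)}$, where $a>0$ is not an integer.

1. In case (R),
$$\mathrm{ESS}^*=(1+o(1))\,\lceil a\rceil\,T/2 .$$
2. In case (M),
$$\inf_{\mu\in\mathcal M_\kappa}\mathrm{ESS}^*=(1+o(1))\,\lceil a\rceil\,T/2 ,$$
and the standard Gaussian attains the infimum asymptotically. For large $d$, every $\mu\in\mathcal M_\kappa$ also satisfies $\mathrm{ESS}^*\le C\kappa\lceil a\rceil T$, with $C$ universal.

For comparison, $T/2$ is the value that the diffusion limit of Roberts et al. (1997) assigns to the vanilla estimate of a coordinate in case (R). For the standard Gaussian in case (M), the vanilla estimator has $\mathrm{ESS}=(1+o(1))T/2$; see the end of Section A.5.

The Gaussian case explains the formula. There are about $d^j$ modes that relax at rate $j$. A run of $T$ relaxation times suffices to learn and subtract them if $d^j\ll T$, and does not suffice if $d^j\gg T$. The slowest remaining modes then have rate $\lceil a\rceil$.

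The difficulty in the negative direction is that the run contains far more than $T$ exact function values. We must show that no extrapolation from closely spaced points can exploit them. The difficulty in the positive direction is that the slow modes of a general target are unknown. Polynomials in the driving noise replace them at no loss in the minimax constant.

### 3.3 Application to MCIS and to tuning

Consider RWM on any $\mu\in\mathcal M_\kappa$ with $\sigma^2=\ell^2/(\kappa d)$, for fixed $\ell,\kappa$ and large $d$. Its spectral gap is at least $c_\ell/(\kappa d)$ (Andrieu et al., 2024), and Corollary 3.2 applies with $L=1+\ell^2K/d$.

*Size of the gain.* For $d\le K\le e^{\sqrt d}$, take $p=\lceil3\log L/\log d\rceil$. No recycling estimator then improves the effective sample size of the vanilla estimator by more than a factor $C_\ell\,\kappa\log K/\log d$.

*Removing autocorrelation.* Take instead $p$ to be a small multiple of $d$. For $K\ge d$, the inequality $\mathrm{ESS}^*\ge\varepsilon K$ then forces $K\ge e^{cd}$, with $c=c(\varepsilon,\kappa,\ell)>0$. So no modification of MCIS makes the proposals as useful as independent draws before exponential time.

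*Tuning.* In case (R), the exponent $a$ is determined by $K$ and does not depend on $\ell$. Hence the best possible estimator is tuned by maximizing $\ell^2\Phi(-\ell/2)$. This gives $\ell\approx2.38$ and the acceptance rate $0.234$.

## 4 Related work

Rejected proposals are reused by Casella and Robert (1996), Delmas and Jourdain (2009), Douc and Robert (2011), Rudolf and Sprungk (2020) and Schuster and Klebanov (2021). Gradient information is reused by Oates et al. (2017) and Hodgkinson et al. (2020). Aeckerle-Willems et al. (2026) give finite-sample bounds for importance sampling from a density estimate built on a Markov chain. These works analyse particular constructions. To our knowledge, a limit for all of them in terms of dimension and run length was not known.

In fixed dimension, Azaïs et al. (2018) reweight a Markov chain and obtain rates faster than $K^{-1/2}$ for smooth integrands. Greenwood and Wefelmeyer (1995) prove that the empirical estimator is asymptotically efficient when the transition kernel is unknown. In our setting the kernel is known and the integrand is not. The lower bound of order $d$ on the asymptotic variance of RWM in Andrieu et al. (2024) concerns the vanilla estimator only.

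The closest predecessor of Theorem 3.4 is Belomestny et al. (2019), who build control variates from Hermite polynomials of the driving noise. Their coefficients are functions of the state, fitted for each test function on training paths. Their variance bounds for ULA assume many bounded derivatives. Our weights involve neither the state nor the test function, and they attain the minimax constant over $L^2$. A similar dependence on the integer part of an exponent occurs in kernel regression with independent data (Ghorbani et al., 2021).

The key to Theorem 3.1 is Lemma A.3, a multiscale version of an inequality of Vybíral (2020). His inequality bounds signed quadrature rules in terms of the number of nodes, which here is of order $K$. Ours uses covering numbers, which reflect the autocorrelation.

Several other tools are borrowed. Lemma A.1 is the standard average-case argument for minimax bounds. Lemma A.2 combines the forward and backward martingales of Naor et al. (2006) with a jump count in the manner of Lépingle (1976). Section A.3 uses the weighting of a subset of the line from Leinster and Willerton (2013), and random hyperplanes as in Goemans and Williamson (1995). Section A.4 uses the variance norm of Kipnis and Varadhan (1986).

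## 5 Conclusion and outlook

In high dimension, recycling can improve the effective sample size by an arbitrarily large factor, but each further unit of gain costs a factor $d$ in run length. For MALA with small steps, the minimax gain is available without any use of the target beyond running the sampler.

These are worst-case statements over test functions. They are compatible with much larger gains for particular smooth functions or in low dimension. We have not determined the exact constant for RWM on non-Gaussian targets, for MALA with larger steps, or inside the transitions $T\asymp d^p$. We have also not studied the noise-weighted estimator numerically.

## Appendix A Proofs

We write $P$ for the transition operator of the chain. The constants $C,c>0$ may change from line to line. They are universal in Sections A.1 and A.2. Afterwards they may depend on $p,\kappa,\ell$, and in Section A.3 also on the growth exponents of $T$ and $K$. The terms $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$ with all auxiliary parameters fixed, and they are uniform in the target and in the normalized test function.

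### A.1 Three lemmas

**Lemma A.1.** Let $(\varphi_i)$ be countably many measurable functions, possibly random but independent of the run, with $\sum_i\varphi_i^2\le M$ everywhere. Put
$$
R=\min_w\sum_i\Big(\mu(\varphi_i)-\sum_{x\in A_K}w_x\varphi_i(x)\Big)^2 .
$$
Then $\mathrm{ESS}^*\le M/\mathbb ER$. If $u=\sum_i\theta_i\varphi_i$ vanishes on $A_K$, then $R\ge\mu(u)^2/|\theta|^2$.

*Proof.* Let $f=\sum_ig_i\varphi_i$ with independent standard normal $g_i$. The series converges almost surely at each point and in $L^2(\mu)$, and $\mathbb E\|f\|^2\le M$. Given the run and the $\varphi_i$, the vector $(\mu(f),f|_{A_K})$ is centred Gaussian. The best predictor of $\mu(f)$ is therefore linear and has mean squared error $R$. Now average the inequality in Definition 2.1 over $f$. The last claim follows from the Cauchy–Schwarz inequality. ∎

For a finite set, let $\mathcal N(\delta)$ be the least number of closed balls of radius $\delta$, centred in the set, that cover it.

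**Lemma A.2.** Let the chain be reversible, let $\Psi$ be a bounded measurable map into a Euclidean space, and put $s^2=\mathbb E|\Psi(Y_1)-\Psi(X_1)|^2$. Then the set $\Psi(A_K)$ satisfies $\mathbb E\mathcal N(\delta)\le1+CKs^2/\delta^2$.

*Proof.* For a finite sequence $z$, let $\nu_\delta(z)$ be the largest number of disjoint intervals $(k,l]$ with $|z_l-z_k|>\delta$. A greedy construction covers the sequence by $1+\nu_\delta(z)$ balls of radius $\delta$.

Stop a martingale $M$ each time it is more than $\delta/2$ from its previously stopped value. Every interval counted by $\nu_\delta(M)$ contains such a time. The stopped increments are orthogonal, so
$$
\mathbb E\,\nu_\delta(M)\le4\delta^{-2}\,\mathbb E|M_{\rm end}-M_{\rm start}|^2.\tag{1}
$$

Put $\Psi'=(\Psi+P\Psi)/2$ and
$$D_k=\Psi(X_{k+1})-P\Psi(X_k),\qquad D_k'=\Psi(X_k)-P\Psi(X_{k+1}).$$
Then $\Psi'(X_{k+1})-\Psi'(X_k)=(D_k-D_k')/2$. The $D_k$ are martingale differences, and by reversibility so are the $D'_k$ in reversed time. Each has second moment at most $s^2$. By (1), the expectation of $\nu_\delta((\Psi'(X_k))_k)$ is at most $8Ks^2/\delta^2$.

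Also $\|\Psi(X_k)-\Psi'(X_k)\|\le s/2$ and $\|\Psi(Y_k)-\Psi'(X_k)\|\le3s/2$. Thus, in expectation, at most $CKs^2/\delta^2$ points of $\Psi(A_K)$ are farther than $\delta$ from the sequence $(\Psi'(X_k))_k$. Give each of these its own ball. This yields a cover of radius $2\delta$, and one of radius $4\delta$ with centres in the set. ∎

**Lemma A.3.** There are universal $c_0\in(0,1)$ and $C$ such that, for finitely many unit vectors $v_k$ with covering numbers $\mathcal N$ and for all real $w_k$,
$$
\Big(\sum_kw_k\Big)^2\le C\sup_{n=1,2,4,\dots}n^{-4/3}\,\mathcal N(c_0/\sqrt n)\sum_{k,l}w_kw_l\langle v_k,v_l\rangle^{2n}.
$$

*Proof.* For dyadic $n$ and $t>0$, let $F(n,t)$ be the supremum of
$$\Big|\sum_kw_k\langle v_k^{\otimes n},Rv_k^{\otimes n}\rangle\Big|$$
over all operators $R$ of norm at most one such that $R=QRQ$ for some orthogonal projection $Q$ with $\max_k|Qv_k^{\otimes n}|^2\le t$. Since $F(n,t)\le\min(t,1)\sum_k|w_k|$, the number
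$$B=\sup_{n,t}n^{-2/3}t^{-1/6}F(n,t)$$
is finite. Taking $R=Q=I$ gives $|\sum_kw_k|\le F(1,1)\le B$.

*Small $t$.* For a unit vector $z$, the number $\langle z,Rz\rangle$ equals the quadratic form at $z\otimes z$ of
$$\tfrac12\big(R\otimes Q^\perp+Q^\perp\otimes R\big)+R\otimes Q .$$
The two operators in the bracket act on orthogonal subspaces, so their sum has norm at most one. That sum is supported on the projection $Q\otimes Q^\perp+Q^\perp\otimes Q$, and the last term is supported on $Q\otimes Q$. Hence
$$
F(n,t)\le\tfrac12F(2n,2t)+F(2n,t^2)\le\big(2^{-1/6}+2^{2/3}t^{1/6}\big)Bn^{2/3}t^{1/6}.
$$
The factor in brackets is at most $0.9$ for $t\le t_0$, where $t_0\in(0,1)$ is universal.

*Large $t$.* Put $c_0^2=t_0/64$. Let $\Pi$ project onto the span of the $n$th tensor powers of the centres of a minimal $c_0/\sqrt n$-cover. If $v$ is the centre covering $v_k$, then
$$|\Pi^\perp v_k^{\otimes n}|^2\le1-\langle v_k,v\rangle^{2n}\le n|v_k-v|^2\le c_0^2 .$$
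The operator $R-\Pi^\perp R\Pi^\perp=\Pi R+\Pi^\perp R\Pi$ has squared Hilbert–Schmidt norm at most $2\mathcal N(c_0/\sqrt n)$. By Cauchy–Schwarz,
$$
F(n,t)\le\Big(2\mathcal N(c_0/\sqrt n)\sum_{k,l}w_kw_l\langle v_k,v_l\rangle^{2n}\Big)^{1/2}+F(n,c_0^2).
$$
For $t>t_0$ the last term is at most $\frac12Bn^{2/3}t^{1/6}$.

If $E$ denotes the supremum in the statement, the two cases give $B\le\max\{0.9B,\ C\sqrt E+B/2\}$. Thus $B\le2C\sqrt E$. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Put $\Psi=U^{\otimes p}$. Since $1-t^p\le p(1-t)$ on $[-1,1]$, we have $|\Psi(x)-\Psi(y)|^2\le p|U(x)-U(y)|^2$. Lemma A.2 gives, for the set $\Psi(A_K)$,
$$
\mathbb E\mathcal N(\delta)\le CpL/\delta^2,\qquad 0<\delta\le1.\tag{2}
$$
With sums over dyadic $n$, define
$$
\mathsf k(x,y)=\sum_nn^{-1/6}\langle\Psi(x),\Psi(y)\rangle^{2n},\qquad \|\nu\|_{\mathsf k}^2=\iint\mathsf k\,\mathrm d\nu\,\mathrm d\nu .
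$$
By Lemma A.3, every signed measure $w$ on $A_K$ with total mass $s$ satisfies $s^2\le\Gamma\|w\|_{\mathsf k}^2$, where $\Gamma=C\sum_nn^{-7/6}\mathcal N(c_0/\sqrt n)$. By (2) and Markov's inequality, $\Gamma\le\Gamma_0:=C_1pL$ with probability at least $1/2$, for a universal $C_1\ge1$.

Expanding the tensor powers in coordinates gives $1+\mathsf k(x,y)=\sum_i\varphi_i(x)\varphi_i(y)$ with $\sum_i\varphi_i^2\le C$. In Lemma A.1 we then have
$$R=\min_w\big\{(1-s)^2+\|w-\mu\|_{\mathsf k}^2\big\}.$$
If the constant in the hypothesis is large enough, then
$$\|\mu\|_{\mathsf k}^2\le C\,\mathbb E\langle U(X),U(X')\rangle^{2p}\le1/(16\Gamma_0).$$
On the event $\Gamma\le\Gamma_0$, either $s\le1/2$ or $\|w\|_{\mathsf k}\ge1/(2\sqrt{\Gamma_0})$. In both cases the expression being minimized is at least $1/(16\Gamma_0)$. Lemma A.1 completes the proof. ∎

*Proof of Corollary 3.2.* We may assume that $\mu$ is centred, and the hypothesis implies $d\ge3\kappa$. Under $\mu$, every 1-Lipschitz function has variance at most one, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ (Bakry et al., 2014, Chapters 4 and 5).

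Integration by parts gives $\mathbb E\langle X,\nabla V(X)\rangle=d$ and $\mathbb E|\nabla V(X)|^2\le\kappa d$. Hence $\mathbb E|X|^2\ge d/\kappa$. With $r=\frac12\sqrt{d/\kappa}$, it follows that $\mathbb E|X|\ge3r/2$ and $\mathbb P(|X|<r)\le2e^{-r^2/8}$. Put
$$
U(x)=\frac{(2y,\,1-|y|^2)}{1+|y|^2},\qquad y=\frac x{\max(r,|x|)} .
$$
This map is $(2/r)$-Lipschitz and equals $(x/|x|,0)$ for $|x|\ge r$. Conditioning on $X$ and using concentration of linear functions, we obtain
$$
\mathbb E\langle U(X),U(X')\rangle^{2p}\le4e^{-r^2/8}+(Cp/r^2)^p\le(C\kappa p/d)^p .
$$
Theorem 3.1 now gives the claim for MH, since $p\le2^p$.

The proof of Theorem 3.1 used the chain only through (2), so for ULA it suffices to verify (2). Stationarity and $\nabla^2V\preceq\kappa I_d$ give
$$0=\mathbb E[V(X_2)-V(X_1)]\le-\tfrac h2\mathbb E|\nabla V(X_1)|^2+\kappa hd .$$
The chain is therefore the sum of a Gaussian random walk and a path of expected length at most $Kh\sqrt{2\kappa d}$. By (1),
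$$\mathbb E\,\nu_{2t}((X_k)_k)\le8Khd/t^2+Kh\sqrt{2\kappa d}/t .$$
Taking $t=\delta r/(4\sqrt p)$ gives (2). ∎

### A.3 The sharp bound for the Gaussian target

We use the following facts on spherical harmonics (Atkinson and Han, 2012, Chapter 2). Let $\mathsf Y_1,\dots,\mathsf Y_{D_j}$ be an orthonormal basis of the harmonics of degree $j$, for the uniform probability measure on the sphere. Then
$$D_j^{-1}\sum_i\mathsf Y_i(x)\mathsf Y_i(y)=G_j(\langle x,y\rangle),\qquad G_j(t)=\mathbb E\big(t+\mathrm i\eta\sqrt{1-t^2}\big)^j,$$
where $\eta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. In particular,
$$
|G_j(\cos\vartheta)|\le\mathbb E\big(1-(1-\eta^2)\sin^2\vartheta\big)^{j/2}.\tag{3}
$$
An *isotropic step* of angle $\vartheta$ takes a unit vector $x$ to $x\cos\vartheta+\omega\sin\vartheta$, where $\omega$ is a uniform unit vector orthogonal to $x$. Its transition operator multiplies harmonics of degree $j$ by $G_j(\cos\vartheta)$.

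Put $\epsilon=d^{-1/2}\log d$ and $\lambda=\log^2d$. Expanding the formula for $G_p$ gives $|G_p(t)-t^p|\le C/d$ and $|G_p'(t)|\le C$ on $[-1,1]$, as well as
$$
|G_p(t)|\le C\epsilon^p,\qquad |G_p'(t)|\le C\epsilon^{p-1}\qquad\text{for }|t|\le2\epsilon.\tag{4}
$$

**Proposition A.4.** Let Assumption 3.3 hold with $\mu=\mathrm N(0,I_d)$ and $T=d^{a+o(1)}$. If $p\in\mathbb N$ and $0<a<p$, then $\mathrm{ESS}^*\le(1+o(1))\,pT/2$.

*Proof.* All test functions below depend only on the direction $x/|x|$.

**Step 1: the tree of directions.** The proposal is $Y_k=\beta X_k+\sigma\xi_k$, with $\beta=1$ or $\beta=1-h$. Let $\vartheta_k$ be the angle between $X_k$ and $Y_k$. Splitting $\xi_k$ along and across $X_k$ gives
$$\tan\vartheta_k=\frac{\sigma|\xi_k^\perp|}{\beta|X_k|+\sigma\xi_k^\parallel}.$$
Thus $\vartheta_1/\sigma\to1$ in probability. The event $E_0$ that all $\vartheta_k\le C\sigma$ has probability $1-o(1)$.

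In case (R), the logarithm of the acceptance ratio converges in law to $\mathrm N(-\ell^2/2,\ell^2)$, so the acceptance rate tends to $2\Phi(-\ell/2)$. Let $T'$ be the sum of $-\log\cos\vartheta_k$ over the accepted steps. In both cases $T'\le CT$ on $E_0$, and bounded convergence gives
$$
\mathbb E[T'\mathbf 1_{E_0}]\le(1+o(1))T.\tag{5}
$$

The radii, angles and acceptance decisions are determined by $|X_1|$, the pairs $(\xi_k^\parallel,|\xi_k^\perp|)$ and the uniform variables used for acceptance. In Steps 2 and 3 we condition on these variables, within $E_0$.

The directions of the points of $A_K$ then form a tree-indexed walk. Its *spine* $z_1,\dots,z_m$ consists of the initial and accepted points, and the rejected proposals are leaves. The root is uniform, and each edge is an isotropic step. Such steps are reversible for the uniform measure, so any vertex can serve as the root. Give each edge the length $-\log\cos\vartheta_k=O(1/d)$, and let $\mathsf d$ be the resulting tree distance.

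**Step 2: inner products.** Call a probability *overwhelming* if it is $1-O(d^{-b})$ for every $b$. Polynomially many events of overwhelming probability hold simultaneously with overwhelming probability.

Given a vertex $o$ and a fixed vector $v$, every vertex $z$ satisfies
$$
\big|\langle v,z\rangle-e^{-\mathsf d(o,z)}\langle v,o\rangle\big|\le\epsilon|v|\tag{6}
$$
with overwhelming probability. Indeed, along the path from $o$ to $z$, the difference is $\sum_i\langle v,\omega_i\rangle\sin\vartheta_i\prod_{j>i}\cos\vartheta_j$. The squares of the coefficients sum to at most one. Each $\langle v,\omega_i\rangle$ is conditionally centred and sub-Gaussian with variance proxy $|v|^2/(d-1)$.

Next, with overwhelming probability, all vertices $x,y,z$ satisfy
$$
|\langle x-y,z\rangle|\le|x-y|^2+\epsilon|x-y|.\tag{7}
$$
To see this, let $o$ be their median in the tree. Given $o$, the three are independent and invariant under rotations about $o$. Put $s=\langle x,o\rangle$ and $t=\langle y,o\rangle$. By (6) with $v=x-y$, it suffices to prove $|s-t|\le|x-y|^2$.

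We have $\langle x,y\rangle=st+\eta\sqrt{(1-s^2)(1-t^2)}$, where $|\eta|\le1/2$ with overwhelming probability. The identity $(1-st)^2=(s-t)^2+(1-s^2)(1-t^2)$ then gives $|x-y|^2\ge1-st\ge|s-t|$.

**Step 3: a harmonic that is almost one on the tree.** Let $\Delta_i=\mathsf d(z_i,z_{i+1})$, with $\Delta_0=\Delta_m=\infty$, and define
$$
c_i=\tfrac12\tanh(p\Delta_{i-1}/2)+\tfrac12\tanh(p\Delta_i/2),\qquad u_0(x)=\sum_ic_iG_p(\langle x,z_i\rangle).
$$
Since $\tanh(t/2)(1+e^{-t})=1-e^{-t}$, telescoping in both directions gives
$$
\sum_ic_ie^{-p\,\mathsf d(z_i,z_j)}=1\quad\text{for all }j,\qquad\text{and}\qquad\sum_ic_i\le1+pT'/2.\tag{8}
$$
A spine segment of length $\lambda$ has total weight at most $C\lambda$. We claim that, for some $c>0$ and with probability $1-o(1)$, all vertices $x,y$ satisfy
$$
|u_0(x)-1|\le d^{-c},\qquad|u_0(x)-u_0(y)|\le d^{-c}|x-y|.\tag{9}
$$

Call $z_i$ *far* if $\mathsf d(x,z_i)>\lambda$, and *near* otherwise. We first bound the far terms. Condition on all vertices within tree distance one of $x$, and let $y\neq x$ be one of them. Let $\varphi$ be either of the degree $p$ harmonics
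$$G_p(\langle x,\cdot\rangle),\qquad\frac{G_p(\langle x,\cdot\rangle)-G_p(\langle y,\cdot\rangle)}{|x-y|}.$$
Always $|\varphi|\le C$. For far $z_i$, apply (6) with $v=x$, $y$ and $x-y$, and then apply (4). This gives $|\varphi(z_i)|\le C\epsilon^p$ with overwhelming probability.

On each of the two arms of the spine, let $\Sigma_j$ be the sum of $c_i\varphi(z_i)$ over $j\lambda<\mathsf d(x,z_i)\le(j+1)\lambda$, for $j\ge1$. There are at most $CT$ such sums, and $\|\Sigma_j\|_{L^b}=O(\lambda\epsilon^p)$ for every fixed $b\ge2$.

By (3), $|G_p(\cos\vartheta_k)|\le(\cos\vartheta_k)^{1/2}$ for large $d$. So the conditional mean of $\Sigma_j$, given the arm up to distance $\max\{1,(j-1)\lambda\}$, is at most $C\lambda e^{-\lambda/2}$ in absolute value. Apply Burkholder's inequality to the even and the odd $j$ separately:
$$
\Big\|\sum_{z_i\text{ far}}c_i\varphi(z_i)\Big\|_{L^b}=O\big(\sqrt T\lambda\epsilon^p\big)\le d^{(a-p)/2+o(1)} .
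$$
Taking $b$ large, Markov's inequality and a union bound show that all these far sums are at most $d^{(a-p)/4}$ in absolute value, with probability $1-o(1)$.

By (6) and (8), the near terms of $u_0(x)$ sum to $1+O(\lambda\epsilon)$. This includes the leaves, whose edges have length $O(1/d)$. The first bound in (9) follows, with some exponent $c_1>0$. It implies the second bound, with a smaller exponent, whenever $|x-y|\ge d^{-c_1/2}$.

For closer pairs, (6) forces $\mathsf d(x,y)\le1$, so the far terms are already controlled. By (7), the near terms of $u_0(x)-u_0(y)$ contribute at most $C\lambda(d^{-c_1/2}+\epsilon)|x-y|$. This proves (9).

**Step 4: removing the remainder.** Let $g_1,g_2,\dots$ be standard Gaussian vectors, independent of each other and of the run. Put $j_*=\lceil\log_2K\rceil$ and $M_j=2^j\lceil\lambda\rceil$ for $0\le j\le j_*$. Let $\mathcal P_j$ be the partition of the sphere by the signs of $\langle g_i,\cdot\rangle$, $i\le M_j$. Choose a deterministic $M_{j_*+1}>M_{j_*}$ so large that $\mathcal P_{j_*+1}$ separates all vertices with probability $1-o(1)$.

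Call a cell *occupied* if it contains a vertex. With probability $1-o(1)$, the following hold for all $j\le j_*$:

- (a) Vertices in the same cell of $\mathcal P_j$ are within Euclidean distance $2^{-j}$.
- (b) At most $4^jT\log^8d$ cells of $\mathcal P_j$ are occupied.

For (a), note that $x$ and $y$ share a cell with probability at most $e^{-M_j|x-y|/\pi}$.

For (b), cover the vertices by balls of radius $1/(M_j\log d)$. The directions of $X_1$ and $Y_1$ differ by at most $2\sigma|\xi_1|/(\beta|X_1|)$, which has second moment at most $C\gamma$. By Lemma A.2, the expected number of balls is at most $C4^jT\log^6d$.

With overwhelming probability, $|\langle g_i,x-y\rangle|\le|x-y|\log d$ for all vertices $x,y$ and all $i\le M_{j_*}$. The vertices in a ball with centre $x$ can then be separated only by those $g_i$ with $|\langle g_i,x\rangle|\le1/M_j$. The number $Z$ of such $i\le M_j$ is binomial with mean at most one. These vertices occupy at most $2^Z$ cells, and $\mathbb E2^Z\le e$. Markov's inequality and a union bound over $j$ give (b).

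Choose a representative vertex in every occupied cell. For an occupied cell $Q\in\mathcal P_j$, let $a_{j,Q}$ be the value of $1-u_0$ at its representative minus the value at the representative of its parent cell. For $j=0$, nothing is subtracted. Then
$$u_1=\sum_{j\le j_*+1}\sum_Qa_{j,Q}\mathbf 1_Q$$
equals $1-u_0$ at every vertex. By (9) and (a), $|a_{j,Q}|\le2^{1-j}d^{-c}$. Using (b), and the bound $K+1$ for the number of occupied cells at the last level, we get
$$
\sup|u_1|\le4d^{-c},\qquad\sum_{j,Q}a_{j,Q}^2\le d^{-2c+o(1)}\,T.\tag{10}
$$

**Step 5: conclusion.** Apply Lemma A.1 to the following functions: the constant $(\log d)^{-1/2}$, the degree $p$ harmonics $D_p^{-1/2}\mathsf Y_i$, and $((j_*+2)\log d)^{-1/2}\mathbf 1_Q$ for all cells of all levels. Their squares sum to $M=1+2/\log d$.

Let $E\subset E_0$ be the event, of probability $1-o(1)$, on which the preceding steps succeed. On $E$, the function $u=1-u_0-u_1$ vanishes on $A_K$, and $\mu(u)=1+o(1)$. By (8), (9) and (10), its coefficient vector satisfies
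$$
|\theta|^2=\log d+\sum_ic_iu_0(z_i)+(j_*+2)\log d\sum_{j,Q}a_{j,Q}^2\le pT'/2+o(T).
$$
By Cauchy–Schwarz and (5),
$$
\mathbb ER\ge(1-o(1))\frac{\mathbb P(E)^2}{\mathbb E[|\theta|^2\mathbf 1_E]}\ge\frac{2-o(1)}{pT}.\qquad∎
$$

### A.4 Comparison with the Langevin diffusion

Let $\mathcal L=\Delta-\langle\nabla V,\nabla\rangle$. For $\Lambda\ge1$, let $\mathcal S_\Lambda$ be the spectral subspace of $-\mathcal L$ for $[0,\Lambda]$; its elements are smooth. Matrices carry the Hilbert–Schmidt norm.

We use these consequences of $\nabla^2V\succeq I_d$ (Bakry et al., 2014, Chapters 3–5). The nonzero spectrum of $-\mathcal L$ lies in $[1,\infty)$. The operator $e^{\mathcal L}$ is a contraction from $L^2(\mu)$ to $L^4(\mu)$, and $|\nabla e^{\mathcal L}\psi|\le e^{\mathcal L}|\nabla\psi|$. Together with Bochner's formula, they give for $\psi\in\mathcal S_\Lambda$
$$
\|\nabla^2\psi\|^2+\|\nabla\psi\|^2\le\|\mathcal L\psi\|^2,\qquad\|\psi\|_{L^4}+\|\nabla\psi\|_{L^4}=O(\|\psi\|).\tag{11}
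$$

For the chain, put $\mathcal E(\phi)=\langle\phi,(I-P)\phi\rangle$ and $\|f\|_{-1}^2=\sup_\phi\langle f,\phi\rangle^2/\mathcal E(\phi)$. The spectral theorem gives, for centred $f$,
$$
\Big\|\sum_{k=1}^jf(X_k)\Big\|^2\le2j\,\|f\|_{-1}^2.\tag{12}
$$
We write $\mathbb E_x$ for the expectation over one proposal $Y$ from $x$, with noise $\xi$ and acceptance probability $\alpha$.

**Lemma A.5 (smoothing).** Under Assumption 3.3, for large $d$ and every $\phi\in L^2(\mu)$, there is $\tilde\phi\in H^1(\mu)$ with
$$\|\phi-\tilde\phi\|^2+\gamma\|\nabla\tilde\phi\|^2\le C\mathcal E(\phi).$$
In case (M), the function $A\phi(x)=\sigma^{-1}\mathbb E_x[\alpha\,(\phi(Y)-\phi(x))\,\xi]$ also satisfies $h\|\nabla\tilde\phi-A\phi\|^2=o(\mathcal E(\phi))$.

*Proof.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,2]$ and to zero on $[3,\infty)$. We first construct a cutoff $\chi(x,\xi)$ on whose support $\alpha\ge c$.

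In case (M), put $v=Y-x$, $H_t=\nabla^2V(x+tv)$ and $H=\int_0^1H_t\,\mathrm dt$. By Taylor's formula and $h\nabla V(x)=\sigma\xi-v$, the logarithm of the MH ratio is
$$
\int_0^1t\langle v,H_tv\rangle\,\mathrm dt-\frac\sigma2\langle\xi,Hv\rangle-\frac h4|Hv|^2\ \ge\ \frac{|v|^2}4-\frac{\sigma\kappa}2|\xi||v|\ \ge\ -\frac{\kappa^2h|\xi|^2}2,\tag{13}
$$
provided $h\kappa^2\le1$. Hence $\alpha=1-o(1)$ for $|\xi|\le3\sqrt d$, uniformly in $x$. Take $\chi=\chi_0(|\xi|/\sqrt d)$.

In case (R), put $b=\sigma x/\max(1,\sigma|x|)$ and $\chi=\chi_0(|\xi|/\sqrt d)\,\chi_0(2+|b|+\langle b,\xi\rangle)$. On its support $\sigma\langle x,\xi\rangle\le1$, so $\alpha\ge e^{-1-9\ell^2/2}$.

In both cases $\mathbb E_x\chi\ge c$ and $|\nabla_\xi\chi|+|\nabla_x\chi|\le C$. Define
$$\tilde\phi(x)=\frac{\mathbb E_x[\phi(Y)\chi]}{\mathbb E_x\chi},\qquad e(x)=\mathbb E_x\big[\alpha\,(\phi(Y)-\phi(x))^2\big].$$
Then $\mu(e)=2\mathcal E(\phi)$ and $|\tilde\phi-\phi|^2\le Ce$. The function $\tilde\phi$ is locally Lipschitz. If $m(x)$ is the proposal mean, differentiating the kernel gives, almost everywhere,
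$$
\sigma\nabla\tilde\phi(x)=\frac{\mathbb E_x\big[(\phi(Y)-\tilde\phi(x))\big(\nabla m(x)(\xi\chi-\nabla_\xi\chi)+\sigma\nabla_x\chi\big)\big]}{\mathbb E_x\chi}.
$$
Test this against a unit vector $w$ and use Cauchy–Schwarz with $\mathbb E\langle w,\xi\rangle^2=1$. The result is $\sigma^2|\nabla\tilde\phi|^2\le Ce$, which proves the first claim.

In case (M), we have $\nabla_x\chi=0$ and $\mathbb E[\xi\chi-\nabla_\xi\chi]=0$, so $\tilde\phi(x)$ may be replaced by $\phi(x)$ on the right. Further, $\nabla m=I+O(h)$ in operator norm, $\mathbb E\chi\to1$ and $|\nabla_\xi\chi|=o(1)$. Finally,
$$
\big(\mathbb E_x[(\phi(Y)-\phi(x))(\chi-\alpha)\langle w,\xi\rangle]\big)^2\le e(x)\,\mathbb E_x\big[\alpha^{-1}(\chi-\alpha)^2\langle w,\xi\rangle^2\big]=o(e(x)),
$$
because $\alpha^{-1}(\chi-\alpha)^2$ is bounded, and is $o(1)$ for $|\xi|\le2\sqrt d$. ∎

Suppose that $f$ has spectral support in $[\Lambda,\infty)$ for $-\mathcal L$. Then $|\langle f,\phi\rangle|\le\|f\|(\|\phi-\tilde\phi\|+\Lambda^{-1/2}\|\nabla\tilde\phi\|)$, and so
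$$
\gamma\|f\|_{-1}^2\le C(\gamma+1/\Lambda)\|f\|^2.\tag{14}
$$
Taking $\Lambda=1$ shows that the spectrum of $P$ on centred functions lies in $[-1,1-c\gamma]$.

For the rest of this section and the next, we are in case (M).

**Lemma A.6 (approximate Itô formula).** For $\psi\in\mathcal S_\Lambda$, put
$$e_k(\psi)=\psi(X_{k+1})-\psi(X_k)-h\mathcal L\psi(X_k)-\sigma\langle\nabla\psi(X_k),\xi_k\rangle .$$
Then $\|\sum_{k=1}^je_k(\psi)\|=o(1)\sqrt{jh}\,\|\psi\|$, uniformly in $j$.

*Proof.* Let $\|\psi\|=1$ and $X\sim\mu$. We first show that
$$
\mathbb E\big[\alpha\,\big(\psi(Y)-\psi(X)-\sigma\langle\nabla\psi(X),\xi\rangle\big)^2\big]=o(h).\tag{15}
$$
The event $E=\{|\nabla V(X)|\le C\sqrt d,\ |\xi|\le2\sqrt d\}$ fails with probability at most $Ce^{-cd}$. Stationarity gives $\mathbb E[\alpha\psi(Y)^4]\le\mu(\psi^4)$. By (11) and Cauchy–Schwarz, the complement of $E$ contributes $O(e^{-cd/2})$. This is $o(h)$, because $h\ge1/K$ for large $d$.

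On $E$, the drift term $h\langle\nabla\psi,\nabla V\rangle(X)$ has second moment $O(h^2d)=o(h)$. It remains to bound $\mathbb E[\mathbf 1_E\langle v,\nabla^2\psi(z)v\rangle^2]$, where $v=Y-X$, $z=X+tv$ and $t\in[0,1]$.

On $E$ we have $|v|^2=o(1)$ and $|\nabla V(z)|\le C\sqrt d$. Convexity gives $V(X)\ge V(z)-t\langle\nabla V(z),v\rangle$, and $\langle v,\nabla V(X)\rangle=\langle v,\nabla V(z)\rangle+o(1)$. Completing the square, the joint law of $(z,v)$ restricted to $E$ is at most
$$C\,\mu(\mathrm dz)\,\mathrm N\big((2t-1)h\nabla V(z),\,2hI_d\big)(\mathrm dv).$$
The Gaussian mean has squared length $o(h)$. Under this Gaussian, $\mathbb E\langle v,Hv\rangle^2\le Ch^2d\,|H|^2$ for every symmetric $H$. With (11), this proves (15).

For any $\phi\in L^2(\mu)$, reversibility, (15) and Lemma A.5 give
$$
\begin{aligned}
\langle\phi,(I-P)\psi\rangle&=\tfrac12\mathbb E\big[\alpha\,(\phi(Y)-\phi(X))(\psi(Y)-\psi(X))\big]\\
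&=h\langle A\phi,\nabla\psi\rangle+o\big(\sqrt{h\mathcal E(\phi)}\big)\\
&=-h\langle\phi,\mathcal L\psi\rangle+o\big(\sqrt{h\mathcal E(\phi)}\big).
\end{aligned}
$$
In the last step we replaced $A\phi$ by $\nabla\tilde\phi$, integrated by parts, and replaced $\tilde\phi$ by $\phi$.

Thus $r=(P-I-h\mathcal L)\psi$ satisfies $\|r\|_{-1}^2=o(h)$. The variables $e_k(\psi)-r(X_k)$ are martingale differences. Their second moment is at most the left side of (15) plus $2h\,\mathbb E[(1-\alpha)\langle\nabla\psi(X),\xi\rangle^2]$, which is $o(h)$ by (13). Apply (12) to $r$ to finish. ∎

Extend the stationary chain to all $k\in\mathbb Z$. By adding independent Brownian bridges, write $\xi_k=(W_{(k+1)h}-W_{kh})/\sqrt h$ for a Brownian motion $W$. Let $Z$ be the stationary solution of
$$\mathrm dZ_t=-\nabla V(Z_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t .$$
The drift is contractive, so $Z_t$ is a function of the past increments of $W$. The sequence $(X_k,Z_{kh})$ is stationary.

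**Lemma A.7 (coupling).** Uniformly over $\psi\in H^1(\mu)$, we have $\|\psi(X_0)-\psi(Z_0)\|=o(1)\|\nabla\psi\|$.

*Proof.* Write $\mathsf D\psi=\psi(X_0)-\psi(Z_0)$, and let $\delta$ be the supremum of $\|\mathsf D\psi\|^2$ over $\|\nabla\psi\|=1$. It suffices to consider centred $\psi$, for which $\|\mathsf D\psi\|\le2\|\psi\|$. In particular $\delta\le4$.

First let $\psi\in\mathcal S_\Lambda$ be centred with $\|\psi\|\le1$, and put $\psi_i=(I+h\mathcal L)^i\psi$. Telescoping gives
$$
\psi(X_0)=\sigma\sum_{i\ge1}\langle\nabla\psi_{i-1}(X_{-i}),\xi_{-i}\rangle+\sum_{j\ge1}\sum_{i=1}^je_{-i}(\psi_{j-1}-\psi_j).
$$
Since $\|\psi_{j-1}-\psi_j\|\le h\Lambda(1-h)^{j-1}$, Lemma A.6 shows that the double sum is $o(1)$ in $L^2$.

The conclusion of Lemma A.6 also holds for $Z_{kh}$ in place of $X_k$. Indeed, the corresponding $r=(e^{h\mathcal L}-I-h\mathcal L)\psi$ has norm $O(h^2)$. The martingale differences have second moment $O(h^2)$, by Itô's formula and the spectral bound
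$$
\|\phi(Z_t)-\phi(Z_0)\|^2\le2t\|\nabla\phi\|^2.\tag{16}
$$
So $\psi(Z_0)$ has the same expansion. Subtract the two expansions, and use orthogonality, stationarity and (11):
$$
\|\mathsf D\psi\|^2\le2h\delta\sum_{i\ge0}\|\nabla^2\psi_i\|^2+o(1)\le\delta\big(\|\nabla\psi\|^2-\|\psi\|^2\big)+o(1).
$$
The last step uses $2h\sum_{i\ge0}(1-hs)^{2i}(s^2-s)=2(s-1)/(2-hs)$ for $s\in[1,\Lambda]$.

Now let $\psi$ be any centred function with $\|\nabla\psi\|=1$. Projecting it on $\mathcal S_\Lambda$ changes it by at most $\Lambda^{-1/2}$ in $L^2$, and does not increase $\|\nabla\psi\|^2-\|\psi\|^2$. Hence
$$
\|\mathsf D\psi\|^2\le\delta\big(1-\tfrac14\|\mathsf D\psi\|^2\big)+C\Lambda^{-1/2}+o(1).
$$
Rearranging and taking the supremum gives $\delta^2/4\le C\Lambda^{-1/2}+o(1)$. Since $\Lambda$ is arbitrary, $\delta\to0$. ∎

**Lemma A.8 (approximation by noise polynomials).** Let $\phi\in H^1(\mu)$ and $\tau\le1$. There is a polynomial $Q$ of degree at most $p-2$ in the vectors $W_{-(j-1)\tau}-W_{-j\tau}$, $1\le j\le J$, affine in each of them, such that
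$$
\|\phi(Z_0)-Q\|\le\big(p^{-1/2}+C\sqrt\tau+Ce^{-J\tau}\big)\big(\|\phi\|^2+\|\nabla\phi\|^2\big)^{1/2}.
$$
For $p=1$ we take $Q=0$.

*Proof.* Expand $\Theta=\phi(Z_0)=\sum_nI_n(k_n)$ in multiple Wiener integrals with symmetric tensor-valued kernels on $(-\infty,0)^n$. Its Malliavin derivative satisfies $D_s\Theta=\sum_nnI_{n-1}(k_n(s,\cdot))$ and $\int\|D_s\Theta\|^2\mathrm ds=\sum_nn\|I_n(k_n)\|^2$ (Nualart, 2006, Chapter 1).

By the chain rule, $D_s\Theta=\sqrt2\,\mathsf J_s^\top\nabla\phi(Z_0)$, where $\mathsf J_s$ is the Jacobian of the flow from time $s$ to time $0$. It solves $\partial_s\mathsf J_s=\mathsf J_s\nabla^2V(Z_s)$ with $\mathsf J_0=I$. The operator norms of $\mathsf J_s$ and $\partial_s\mathsf J_s$ are therefore at most $e^s$ and $\kappa e^s$. Consequently,
$$\sum_n(n+1)\|I_n(k_n)\|^2\le\|\phi\|^2+\|\nabla\phi\|^2 .$$
Dropping all terms with $n\ge p-1$ accounts for $p^{-1/2}$ in the claim.

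Now let $1\le n\le p-2$ and normalize $\|\nabla\phi\|=1$. The same bounds give $\|k_n(s,\cdot)\|+\|\partial_sk_n(s,\cdot)\|\le Ce^s$. By symmetry, $k_n$ has $H^1$ norm at most $C$, independently of $d$. We modify $k_n$ in three ways.

- Restrict it to $(-J\tau,0)^n$. This costs $Ce^{-J\tau}$ in $L^2$.
- Delete the grid cubes of side $\tau$ in which two time variables lie in the same interval. This costs $C\sqrt\tau$, by the inequality $\sup|g|^2\le\int(|g|^2+|g'|^2)$ on a half-line, applied in one of these two variables.
- Average over each remaining cube. This costs $C\tau$, by the Poincaré inequality.

The multiple integral of the resulting kernel is a polynomial of the required form. ∎

### A.5 Proof of Theorem 3.4

Let $\|f\|\le1$. Since $nh\to\tau$, we write $\tau$ for the block length $nh$. Put $N_2=|B_2|$ and $T_2=N_2\tau=(1-\tau+o(1))T$. The coordinates of all the vectors $\Xi_b$ form one orthonormal family, and $|\Xi_b|^2$ is a deterministic number $D=O(d^{p-1})$.

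**Step 1: the best linear combination of the features.** Write $f-\mu(f)=-\mathcal Lg+f'$, with $g\in\mathcal S_\Lambda$ centred and $f'\perp\mathcal S_\Lambda$. Then $\|g\|\le1$, and $\|\nabla g\|^2+\|\nabla^2g\|^2\le1$ by (11). Sum the definition of $e_k(g)$ over the steps in the blocks of $B_2$. Lemma A.6, (12) and (14) give
$$
\Sigma:=\tau\sum_{b\in B_2}(F_b-\mu(f))=\sigma\sum_k\langle\nabla g(X_k),\xi_k\rangle+\mathsf r,\qquad\|\mathsf r\|\le\big(C\Lambda^{-1/2}+o(1)\big)\sqrt{T_2}.\tag{17}
$$
Apply Lemma A.8 to each coordinate of $\nabla g$, at the start of block $b$. This gives a vector $Q_b$ of polynomials in the noise sums of the $J$ preceding blocks. By Lemma A.7 and (16), every step $k$ of block $b$ satisfies
$$\|\nabla g(X_k)-Q_b\|\le p^{-1/2}+C\sqrt\tau+Ce^{-J\tau}+o(1).$$
The variables $\langle\nabla g(X_k)-Q_b,\xi_k\rangle$ are orthogonal, since they are martingale differences.

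The sum $\sigma\sum_b\langle Q_b,\sum_{k\in b}\xi_k\rangle$ is a linear combination of the monomials defining the $\Xi_b$, with the Gaussian vector $n^{-1/2}\sum_{k\in b}\xi_k=\varrho_b\zeta_b$ in place of $\zeta_b$. The radial factors $\varrho_b$ are independent of each other and of the $\zeta_b$, and they tend to one in $L^2$. By orthogonality of the monomials, removing these factors changes the sum by $o(\sqrt{T_2})$.

Hence the distance from $\Sigma$ to the span of the coordinates of $\Xi_b$, $b\in B_2$, is at most
$$
\big(\sqrt{2/p}+C\sqrt\tau+Ce^{-J\tau}+C\Lambda^{-1/2}+o(1)\big)\sqrt{T_2}.\tag{18}
$$

**Step 2: the mean of $\hat\beta$ is almost optimal.** Put $\beta_j=\mathbb E[F_{b+j}\Xi_b]$. It vanishes for $j<0$, and $\beta:=\mathbb E\hat\beta=\sum_{j=0}^J\beta_j$. The orthogonal projection of $\Sigma/\tau$ has the coefficient vector $\sum_{j=0}^{N-b}\beta_j$ at $\Xi_b$.

Condition on the state at the start of block $b+1$. Bessel's inequality and the spectral bound after (14) give, for $1\le i\le i'$,
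$$
\Big|\sum_{j=i}^{i'}\beta_j\Big|\le\Big\|\frac1n\sum_{k=(i-1)n}^{i'n-1}P^k(f-\mu(f))\Big\|\le\frac C\tau e^{-c(i-1)\tau}+\frac1n .
$$
So the projection coefficients differ from $\beta$ by at most $C\tau^{-1}e^{-cJ\tau}+o(1)$, except in the last $J$ blocks, where they differ by $O(1)$. With (18),
$$
\sqrt{T_2}\,\Big\|\frac1{N_2}\sum_{b\in B_2}\big(F_b-\langle\beta,\Xi_b\rangle\big)-\mu(f)\Big\|\le\sqrt{2/p}+C\sqrt\tau+\frac{Ce^{-cJ\tau}}{\sqrt\tau}+C\Lambda^{-1/2}+o(1).\tag{19}
$$

**Step 3: the cost of estimating $\beta$.** The centred summands $H_b=(F_b+\dots+F_{b+J})\Xi_b-\beta$ satisfy $\mathbb E|H_b|^2\le(J+1)^2D$. Let $H^*(x)$ be the conditional mean of $H_b$ given that the state at the start of block $b-J$ is $x$. Let $X^+$ be the state at the start of block $b+J+1$. By the Markov property, for $l\ge0$,
$$\mathbb E\langle H_b,H_{b+2J+1+l}\rangle=\mathbb E\langle H_b,P^{nl}H^*(X^+)\rangle .$$
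Since $n$ is odd, the spectrum of $P^n$ on centred functions lies in $[-1,e^{-c\tau}]$. All partial sums of $\sum_lP^{nl}$ therefore have norm $O(1)$ on centred functions. It follows that
$$\mathbb E|\hat\beta-\beta|^2=O(D/m)=O(d^{p-1}/T)=o(1).$$

The vector $\bar\Xi=N_2^{-1}\sum_{b\in B_2}\Xi_b$ is independent of $\hat\beta$ and has covariance $I/N_2$. Thus $\mathbb E\langle\hat\beta-\beta,\bar\Xi\rangle^2=o(1/T)$, and (19) also holds with $\hat\beta$ in place of $\beta$. Choose $\Lambda$ large, $\tau$ small and then $J$ large. This proves the theorem. ∎

Applied to the whole run, (17) also shows that the vanilla estimator has mean squared error at most $(2+o(1))\|f\|^2/T$. For the standard Gaussian, equality holds with $f(x)=g(x)=x_1$.

### A.6 Proof of Theorem 3.5

Put $p=\lceil a\rceil$, so that $p-1<a<p$. Part 2 follows from Theorem 3.4, Proposition A.4 and Corollary 3.2, because $\mathbb E|Y_1-X_1|^2\le3hd$ for large $d$. For part 1, Proposition A.4 bounds $\mathrm{ESS}^*$ from above. It remains to construct an estimator for RWM.

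**Step 1: the slow modes.** Let $\mathcal H_j$ be the subspace of $L^2(\mu)$ spanned by products of a radial function and a spherical harmonic of degree $j$. These subspaces are orthogonal and span $L^2(\mu)$. By rotation invariance, $P$ and $\mathcal L$ preserve each of them.

Let $\vartheta$ be the angle between $X_1$ and $X_2$. For $\phi(x)=\sum_ia_i(|x|)\mathsf Y_i(x/|x|)\in\mathcal H_j$, reversibility gives
$$
\langle\phi,P\phi\rangle=\sum_i\mathbb E\big[a_i(|X_1|)a_i(|X_2|)G_j(\cos\vartheta)\big]\le\sum_i\mathbb E\big[a_i(|X_1|)^2\,|G_j(\cos\vartheta)|\big].
$$
The limits in Step 1 of Proposition A.4 hold uniformly over starting points in the shell $\Omega=\{x:\,||x|^2-d|\le d^{3/4}\}$. With (3), this gives
$$\mathbb E\big[1-|G_j(\cos\vartheta)|\,\big|\,X_1=x\big]\ge(1-o(1))\,p\gamma,$$
uniformly in $j\ge p$ and $x\in\Omega$. Let $\phi_{\ge p}$ denote the component of $\phi$ in $\bigoplus_{j\ge p}\mathcal H_j$. Summing over $j$, we get for every $\phi\in L^2(\mu)$
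$$
\mathcal E(\phi)\ge(1-o(1))\,p\gamma\,\|\mathbf 1_\Omega\,\phi_{\ge p}\|^2.\tag{20}
$$

Here $\mathcal S_\Lambda$ consists of the polynomials of degree at most $\Lambda$. Let $\mathcal V$ be the space of centred functions in $\mathcal S_\Lambda\cap\bigoplus_{j<p}\mathcal H_j$. Its dimension is $D=O(d^{p-1})$. For $\|f\|\le1$, write orthogonally
$$f=\mu(f)+f_1+f_2+f_3,\qquad f_1\in\mathcal V,\quad f_2\in\mathcal S_\Lambda\cap\textstyle\bigoplus_{j\ge p}\mathcal H_j,\quad f_3\perp\mathcal S_\Lambda .$$
Bound $f_2\mathbf 1_\Omega$ by (20). The function $f_2\mathbf 1_{\Omega^c}$ is centred and has norm $o(1)$ by (11). Bound it and $f_3$ by (14). This yields
$$
\gamma\|f_2+f_3\|_{-1}^2\le1/p+C\Lambda^{-1/2}+o(1).\tag{21}
$$

**Step 2: subtracting them.** Let $\Xi(x)\in\mathbb R^D$ list an orthonormal basis of $\mathcal V$, and write $f_1=\langle\beta,\Xi\rangle$. Fix $\varepsilon\in(0,1/4)$, put $m=\lceil\varepsilon K\rceil$, and define
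$$
\hat\beta=\frac1m\sum_{k\le m}f(X_k)\,\Xi(X_k)\,\mathbf 1\{|\Xi(X_k)|^2\le D\log d\}.
$$
The truncation removes a set of measure at most $1/\log d$. Testing against unit vectors and using (11) gives $|\mathbb E\hat\beta-\beta|=o(1)$. By (12) and (14), the total variance of $\hat\beta$ is $O(D\log d/T)=o(1)$.

Let $\bar f$ and $\bar\Xi$ be the averages of $f(X_k)$ and $\Xi(X_k)$ over $2m<k\le K$. Put $M(x)=\mathbb E[\bar\Xi\bar\Xi^\top\mid X_m=x]$. By (12) and (14), $\mu(M)\preceq(C/T)I$. By (11), $\mathbb E|\bar\Xi|^4=O(D^2)$.

The operator $P$ is positive, because $\min(\rho(x),\rho(y))\,q(y|x)$ is a product of positive semidefinite kernels (cf. Baxendale, 2005). Its spectral gap therefore gives $\|M-\mu(M)\|=O(De^{-c\varepsilon T})$. So the event $E=\{|M(X_m)-\mu(M)|\le1/T\}$ has overwhelming probability. Define
$$S(f)=\bar f-\mathbf 1_E\langle\hat\beta,\bar\Xi\rangle .$$
By the Markov property at time $m$,
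$$
\mathbb E\langle\mathbf 1_E\hat\beta-\beta,\bar\Xi\rangle^2\le\frac CT\,\mathbb E|\hat\beta-\beta|^2+\mathbb E\big[\mathbf 1_{E^c}|\bar\Xi|^2\big]=o(1/T).
$$
The remaining part of $S(f)-\mu(f)$ is the average of $f_2+f_3$. By (12) and (21),
$$
\mathbb E\big[(S(f)-\mu(f))^2\big]\le\frac{2/p+C\Lambda^{-1/2}+o(1)}{(1-2\varepsilon)\,T}.
$$
The estimator is linear in $f$, and $\Lambda$ and $\varepsilon$ are arbitrary. Hence $\mathrm{ESS}^*\ge(1-o(1))\,pT/2$. ∎
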